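\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\title{Finite Switching in Interconnected Refrigeration Systems:\\ A Sharp Threshold and a Randomized Thermostat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching wears out supermarket refrigerators, and existing controllers try to lower its frequency. This paper asks whether the expansion valves need to keep switching at all. We study a linear model of $n$ display cases with identical ON/OFF valves, equal heat leaks, symmetric heat transfer and constant suction pressure. Heat loads are assumed to be within the capacity of the valves. Let $g$ be the largest steady-state temperature drop caused by one valve. On every layout, each constant load admits a fixed valve pattern that holds a temperature band of width $W$ if and only if $W\ge g$.

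For $W>g$, a one-line change to the traditional thermostat finds such a pattern: each thermostat updates its memory bit only with a small probability. With sufficiently fast sampling, this decentralized rule keeps the band invariant, and its expected number of switchings over the \emph{infinite} horizon is $O(n)$. More generally, suppose that a time-varying load is fixed in advance, and that some schedule holds a concentric band of width $W^\circ<W-g$ with $S$ switchings. Then the rule makes $O(n+S)$ switchings in expectation. The constants are large, but they depend only on local physical coefficients, $W$ and the margin $W-W^\circ-g$, and not on $n$ or the horizon.
\end{abstract}

\section{Introduction}

A multi-case supermarket refrigerator keeps each display case in a temperature band by opening and closing an expansion valve. Traditionally, every valve has its own set-point controller, or thermostat. These thermostats tend to synchronize, and the resulting swings in refrigerant flow force the compressors to switch frequently. Yang \cite{Yang} observed that heat transfer between neighboring cases can be used to reduce this wear. The controllers in \cite{Yang} solve a bilevel combinatorial problem at every sampling instant, and in simulations they remove 54--71.6\% of the compressor switchings.

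This paper asks how far the idea can be taken. A case whose valve is closed is still cooled by its neighbors. It may therefore be possible to leave some valves open and the others closed forever. When does such a pattern exist? Can the cases find it without a central optimizer, and without leaving the band while they search?

We answer both questions for the temperature model of \cite{Yang}, with constant suction pressure, symmetric heat transfer, and loads that each valve can handle locally. The answer depends on one number, the largest steady-state temperature drop $g$ caused by opening a single valve. A band of width $W$ admits a fixed pattern under every constant load exactly when $W\ge g$. The traditional thermostat can miss these patterns: it may switch forever from an open set of initial states.

Our main result concerns a small modification of it. A thermostat stores one bit, its last action, and repeats that action while the temperature lies between its set points. In the proposed rule, the bit is overwritten only with probability $p$. If $W>g$, and the sampling period and then $p$ are chosen small enough, the rule has the following properties.
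\begin{enumerate}
\item[$(i)$] A state that starts in the band remains there.
\item[$(ii)$] Under a constant load, all valves stop switching almost surely. The expected total number of switchings is $O(n)$, and on a row or a grid it is $O(1)$ for each individual valve.
\item[$(iii)$] Under a load that varies in time, independently of the random choices, the expected number of switchings is $O(n+S)$. Here $S$ is the total variation of any schedule that holds a concentric band of width $W^\circ<W-g$, and the rule is tuned to this margin. The schedule may be centralized, know the future, and use fractional valve openings.
\end{enumerate}
The loss $g$ in band width is optimal on every layout. The constants in the switching bounds are conservative, as Section~\ref{case} shows.

\subsection{Related Work}

The model in \cite{Yang} builds on the benchmark of \cite{Larsen}. Synchronization of display cases is analyzed with Poincar\'e maps in \cite{Wisniewski}. The work closest to our question is that of Cai and Sen \cite{Cai} and O'Brien and Sen \cite{OBrien} on rings of thermally coupled rooms. Their simulations show synchronization and also \emph{oscillation death}, in which thermostats stop switching. We are not aware of an earlier threshold for general networks, or of a local rule that provably reaches such a state. Randomized and desynchronizing thermostats have been designed for demand response \cite{Angeli,Bendtsen}. The appliances there exchange no heat with one another and continue to cycle.

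In mixed-integer optimal control, sum-up rounding converts a fractional control into a binary one with small state error \cite{SBD,Hante}, and limits on the number of switchings are studied in \cite{SagerZeile}. These guarantees pass through the time integral of the difference between the two controls. For a constant fractional control, that integral stays bounded only if the number of switchings grows linearly with the horizon. Our bound has no term proportional to the horizon, at the price of the fixed tolerance $g$.

Several ingredients are classical. The existence proof combines the maximum principle with the single-flip optimality condition for a quadratic form, which underlies Bang's lemma \cite{Bang} and Hopfield networks \cite{Hopfield}. General vector balancing bounds, including the recently proved Koml\'os bound \cite{Guo}, involve Euclidean column norms, which here can exceed $g$ by a factor close to $\sqrt n$. Local search with a quadratic potential is used to limit sign changes in dynamic discrepancy problems in \cite{Gupta}. Updating a decision only with some probability is known as \emph{inertia} in learning in games \cite{Marden}.

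In those algorithms, the effect of a decision can be evaluated at once. A thermostat sees only a transient temperature, which its neighbors disturb whenever they act to stay in the band. We handle this with a storage function in the sense of Willems \cite{Willems} that couples the memory bits to the thermal state.

\subsection{Outline}

Section~\ref{model} describes the model, the threshold $g$ and the traditional controller. Section~\ref{control} presents the randomized rule. Section~\ref{guarantees} gives the switching bounds and the lower bounds. Section~\ref{case} evaluates them for the benchmark coefficients. Proofs are in the appendices.

\section{Interconnected Dynamics and Fixed Valve Patterns}\label{model}

\subsection{Display Cases and Heat Loads}

All cases share a band $[T^{\min},T^{\max}]$ of width $W=2\theta$. Let $x_i$ and $y_i$ be the air and food temperatures in case $i$, measured from the middle of the band. Let $\alpha_i(t)=1$ if valve $i$ is open and $\alpha_i(t)=0$ otherwise. The dynamics are
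\begin{equation}\label{dyn}
\begin{split}
c_i\dot x_i&=b(\ell_i-\alpha_i)-dx_i+k_f(y_i-x_i)+\sum_{j}k_{ij}(x_j-x_i),\\
c_i'\dot y_i&=k_f(x_i-y_i),
\end{split}
\end{equation}
where $c_i,c_i',b,d,k_f>0$ and $k_{ij}=k_{ji}\ge0$. The heat capacities $c_i,c_i'$ may differ between cases. The \emph{layout} is the graph whose edges are the pairs with $k_{ij}>0$, and it is arbitrary.

Equations (2.1)--(2.2) of \cite{Yang} take this form when the suction pressure, and hence the evaporation temperature $T_{\rm evap}<0$, is constant. The correspondence is
\[
d=k_{\rm amb-air}+k_{\rm air-evap},\quad b=-k_{\rm air-evap}T_{\rm evap},\quad
b\ell_i=k_{\rm amb-air}T_{\rm amb}-d\,\frac{T^{\min}+T^{\max}}2 .
\]
We let the \emph{load} $\ell_i(t)$ depend on the case and on time. It is deterministic and piecewise continuously differentiable, with finitely many pieces on bounded intervals. Set $\Theta:=b/d$. The load is \emph{admissible} if it takes values in
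\[
U:=[-\theta/\Theta,\;1+\theta/\Theta]^n .
\]
This says that an open valve prevents warming when all temperatures equal $T^{\max}$, and a closed valve prevents cooling when all equal $T^{\min}$.

Define $L$ by $(Lx)_i=dx_i+\sum_jk_{ij}(x_i-x_j)$. With $X=(x,y)$ and $C=\operatorname{diag}(c,c')$, the system is
\begin{equation}\label{sys}
C\dot X=-\cL X+B(\ell-\alpha),\qquad
\cL=\begin{pmatrix}L+k_fI&-k_fI\\-k_fI&k_fI\end{pmatrix},\quad
B=\begin{pmatrix}bI\\0\end{pmatrix}.
\end{equation}
The state is \emph{in the band} if $\|X\|_\infty\le\theta$. The matrices $L$ and $\cL$ are symmetric positive definite with nonpositive off-diagonal entries. Hence $L^{-1}$, $\cL^{-1}$ and $e^{-tC^{-1}\cL}$ are entrywise nonnegative. This gives the following \emph{comparison principle}, in which inequalities and absolute values are entrywise and $w$ is constant:
\begin{equation}\label{comp}
C\dot E=-\cL E+q(t),\quad |q(t)|\le\cL w,\quad |E(0)|\le w
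\quad\Longrightarrow\quad |E(t)|\le w\ \ \forall t\ge0.
\end{equation}

\subsection{The Effect of One Valve}

Under a constant load $\ell$ and a fixed pattern $\alpha$, both $x$ and $y$ converge to $H(\ell-\alpha)$, where $H:=bL^{-1}$. Thus $H_{ij}$ is the temperature drop in case $i$ caused by opening valve $j$. Opening all valves causes the drop $H\one=\Theta\one$. We define
\[
g:=\max_iH_{ii}.
\]
An isolated case has $H_{ii}=\Theta$, and heat transfer makes this number smaller. Deleting the edges that do not meet $i$ decreases $L$ in the positive semidefinite order, so
\begin{equation}\label{ray}
H_{ii}\le b\Big/\Big(d+\sum_j\frac{k_{ij}d}{k_{ij}+d}\Big).
\end{equation}

\begin{proposition}\label{static}
If $W\ge g$, then for every $\ell\in U$ there is an $\alpha\in\{0,1\}^n$ with $\|H(\ell-\alpha)\|_\infty\le\theta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app_static}.
\end{proof}

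The converse holds on every layout, by Theorem~\ref{lower}(a) with $W^\circ=0$.

\subsection{Traditional Set-Point Control}

Valves are set at the instants $t_k=kh$ and held on $[t_k,t_{k+1})$. Fix positive constants
\begin{equation}\label{const}
\kappa\ge\max_i\sum_jk_{ij},\qquad
v\ge\frac{b+(d+k_f+\kappa)W}{\min_ic_i},\qquad
\tau\ge\frac{\max_i(c_i+c_i')}{d}+\frac{\max_ic_i'}{k_f}.
\end{equation}
By \eqref{dyn}, $|\dot x_i|\le v$ whenever the load is admissible and the state is in the band. To allow for motion between samples, we place the set points at $\pm\theta'$, where $\theta':=\theta-vh$. The traditional thermostat opens valve $i$ if $x_i(t_k)>\theta'$, closes it if $x_i(t_k)<-\theta'$, and otherwise repeats its last action.

The next result shows that this controller can oscillate forever, however strongly the cases are coupled. In particular, it can do so when $g<W\le\Theta$, although a fixed pattern would then suffice.

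\begin{proposition}\label{trad}
Suppose that $2vh<W\le\Theta$, and fix nominal capacities $\bar c,\bar c'$ with $b/\bar c<v$. There are $m\ge1$, $\varepsilon>0$ and $(x^*,y^*)\in(-\theta,\theta)^2$, independent of $n$ and of the $k_{ij}$, with the following property. If
\[
|c_i-\bar c|,\ \ |c_i'-\bar c'|,\ \ |\ell_i(t)-\tfrac12|,\ \ |x_i(0)-x^*|,\ \ |y_i(0)-y^*|\ \le\ \varepsilon
\]
for all $i$ and $t$, then the traditional thermostats switch all valves simultaneously every $m$ samples, forever.
\end{proposition}
\begin{proof}
See Appendix~\ref{app_trad}.
\end{proof}

\section{Control via Randomized Memory}\label{control}

\subsection{The Randomized Thermostat}

Thermostat $i$ stores a bit $\sigma_i$, whose initial value is arbitrary, and runs Algorithm~\ref{alg}. All random choices are independent. The choice $p=1$ gives the traditional controller.

\begin{algorithm}[ht]
\For{$k=0,1,2,\dots$}{
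$\alpha_i\leftarrow\sigma_i$\;
\lIf{$x_i(t_k)>\theta'$}{$\alpha_i\leftarrow1$}
\lIf{$x_i(t_k)<-\theta'$}{$\alpha_i\leftarrow0$}
apply $\alpha_i$ on $[t_k,t_{k+1})$\;
with probability $p$, set $\sigma_i\leftarrow\alpha_i$\;
}
\caption{Randomized thermostat for display case $i$}\label{alg}
\end{algorithm}

We call step $k$ an \emph{override} of valve $i$ if the applied action differs from the bit stored at $t_k$. For small $p$, most overrides are temporary: the valve returns to its stored position once the temperature is back between the set points. A bit is likely to change only if it is overridden persistently. Safety does not depend on the random choices.

\begin{proposition}\label{safe}
Suppose that $2vh<W$, the load is admissible and $X(0)$ is in the band. Under Algorithm~\ref{alg}, $X(t)$ is in the band for all $t\ge0$, for every outcome of the random choices.
\end{proposition}
\begin{proof}
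See Appendix~\ref{app_safe}.
\end{proof}

\subsection{Reference Schedules}

A changing load may make switching unavoidable, so we compare the rule with a benchmark. A \emph{reference of width $W^\circ$} for the load $\ell$ is a deterministic, piecewise continuously differentiable function $u:[0,\infty)\to U$ such that some solution of
\[
C\dot X^\circ=-\cL X^\circ+B(\ell-u)
\]
satisfies $\|X^\circ(t)\|_\infty\le W^\circ/2$ for all $t$. Let $\TV_T(u_i)$ be the total variation of $u_i$ on $[0,T]$, jumps included, and let $\TV_T(u)=\sum_i\TV_T(u_i)$. There are three main examples.
\begin{enumerate}
\item[$(i)$] Any ON/OFF or fractional schedule that holds the concentric band of width $W^\circ$ is a reference. For an ON/OFF schedule, $\TV_T(u)$ is its number of switchings.
\item[$(ii)$] An admissible load is its own reference of width $0$.
\item[$(iii)$] If $\|\ell(t)-u\|_\infty\le W^\circ/(2\Theta)$ for a constant $u\in U$ and all $t$, then $u$ is a reference of width $W^\circ$. This follows from \eqref{comp} with $w=(W^\circ/2)\one$.
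\end{enumerate}
The algorithm knows neither the load nor the reference.

\section{Performance Guarantees}\label{guarantees}

\subsection{Bounds on the Number of Switchings}

Let $N_i(T)$ be the number of switchings of valve $i$ in $(0,T)$, and let $N(T)=\sum_iN_i(T)$. Let $\dist$ be the graph distance in the layout.

\begin{theorem}\label{main}
Suppose that $X(0)$ is in the band and that the load is admissible and has a reference $u$ of width $W^\circ$. Run Algorithm~\ref{alg} with $p=1-e^{-\rho h}$, where $0<\rho\tau\le\frac12$ and
\[
\mu:=W-W^\circ-4vh-\frac{g}{1-\rho\tau}>0 .
\]
Define
\[
\Gamma:=\frac{24(\Theta+W)^2}{p\,\mu\,\Theta},\qquad \xi:=\Big(1+\frac{\mu d}{8W\kappa}\Big)^{-2}<1 .
\]
Then, for every sampling instant $T$ and every valve $i$,
\begin{align}
\E N(T)&\le\Gamma\,\big(n+\TV_T(u)\big),\label{global}\\
\E N_i(T)&\le\Gamma\sum_j\xi^{\dist(i,j)}\big(1+\TV_T(u_j)\big).\label{local}
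\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

Inequality \eqref{global} says that the rule is competitive with every schedule that holds the narrower band. Inequality \eqref{local} says that each valve pays mainly for changes in its own vicinity.

The proof rests on the following mechanism. In steady state, changing an overridden bit would lower the potential $\frac12(u-\sigma)^\top H(u-\sigma)$. During a transient, a single change may raise it, because the override may have been provoked by other overrides. However, bits change at a rate proportional to the time for which they are overridden. Summed over the valves, the interference between overrides then becomes the supply rate of a passive system, and its integral has the favorable sign.

Taking a constant reference and letting $T\to\infty$ gives the following consequence.

\begin{corollary}\label{rest}
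In the setting of Theorem~\ref{main}, suppose that $u$ is constant. This holds, in particular, for a constant load with $W^\circ=0$, and for a load that fluctuates within $W^\circ/(2\Theta)$ of a constant $u\in U$. Then $\E N(\infty)\le\Gamma n$, so almost surely all valves eventually stop switching. If the layout is a subgraph of the square grid, then
\[
\E N_i(\infty)\le\Gamma\Big(\frac{1+\xi}{1-\xi}\Big)^2\qquad\text{for every } i.
\]
\end{corollary}

\subsection{Sharpness}

The following lower bounds apply to all piecewise constant ON/OFF controls, including those that are centralized, know the future and switch between sampling instants.

\begin{theorem}\label{lower}
Consider any system of the form \eqref{dyn}.
\begin{enumerate}
\item[(a)] Let $0\le W^\circ\le W<W^\circ+g$. There is an admissible load, staying within $W^\circ/(2\Theta)$ of a constant $u\in U$, for which every control that keeps the state in the band has $\liminf_{T\to\infty}N(T)/T>0$.
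\item[(b)] Let $W<\Theta$. There is a nonconstant periodic admissible load for which every control that keeps the state in the band has $\liminf_{T\to\infty}N(T)/\TV_T(\ell)\ge\frac12(1-W/\Theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

For the fluctuating loads of Corollary~\ref{rest}, the transition is therefore at $W=W^\circ+g$ on every layout. Below it, some load forces every controller to switch at a positive rate. Above it, one bit of local memory suffices to stop switching. Part (b) shows that, for $W<\Theta$, the dependence of \eqref{global} on the total variation has the right order.

\subsection{Scalability}

Suppose that $\mu_0:=W-W^\circ-g>0$. The choices
\[
h=\frac{\mu_0}{16v},\qquad\rho=\frac{\mu_0}{4W\tau}
\]
give $\rho\tau\le\frac14$ and $g/(1-\rho\tau)\le g+\mu_0/3$, so $\mu\ge\mu_0/3$. The same is true if $\mu_0$ is replaced by a positive lower bound on it. Tuning thus requires only such a bound and the local constants \eqref{const}. The resulting $h$, $p$, $\Gamma$ and $\xi$ can be bounded independently of the number of cases and of their arrangement. Each thermostat makes two comparisons and one random choice per sample, and sends no messages.

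\begin{remark}
Under the idealized compressor rule of \cite[Section~3.1]{Yang}, the compressor command is determined by $\sum_i\alpha_i$, so it changes only when a valve switches. Our results do not cover cycling caused by the finite sizes of real compressors.

Under the same rule, power is proportional to $\sum_i\alpha_i$. Summing \eqref{dyn} gives the heat balance
\begin{equation}\label{balance}
\frac{\mathrm d}{\mathrm dt}\,\one^\top CX=b\sum_i(\ell_i-\alpha_i)-d\sum_ix_i .
\end{equation}
Hence the long-run average number of open valves under Algorithm~\ref{alg} exceeds that of any control respecting $T^{\max}$ by at most $nW/\Theta$. With $W$ just above $g$, stopping the switching under a constant load costs at most about a fraction $g/\Theta$ of full power.
\end{remark}

\section{Case Study}\label{case}

We evaluate the formulas for the coefficients in \cite[Table~1]{Yang} at the reference pressure of $1.4$ bar. No simulation is involved. The coefficients give $d=275+225=500$ W/K, $k_{ij}=500$ W/K for neighbors, $b\approx4235$ W, $\Theta\approx8.47$ K and $W=5$ K. If every case has at least two neighbors, \eqref{ray} yields
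\[
g\le\Theta/2<4.24\ \text{K}<W .
\]
The load is admissible for ambient temperatures from $0$ to about $24.4^\circ$C, so a fixed pattern holds the band throughout this range. At $20^\circ$C, opening all valves is such a pattern. Between about $9.1$ and $15.4^\circ$C, neither uniform pattern works, and heat transfer is essential.

For example, take ten cases in a $2\times5$ grid with $\ell=\frac12\one$, which corresponds to about $12.2^\circ$C. In steady state, a checkerboard pattern keeps all temperatures within $0.93$ K of the middle of the band. With nearly equal food masses, traditional thermostats can nevertheless cycle forever, by Proposition~\ref{trad}.

For this layout, with food masses within $20\%$ of nominal, we may take $v=0.315$ K/s and $\tau=1380$ s. The choices $h=0.25$ s and $\rho\tau=0.05$ give $\mu>0.2$ K, so the randomized thermostats come to rest almost surely. They also give $p\approx10^{-5}$ and $\Gamma$ of order $10^8$. The theorem thus establishes finiteness and scaling, but it does not supply a practical tuning. The valves may chatter many times before they settle.

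\section{Conclusions}

In the linear model with symmetric heat transfer, ON/OFF valves under a constant admissible load need not switch forever once the band is wider than the effect of one valve. This threshold is exact on every layout. Above it, a thermostat that updates its memory rarely and at random comes to rest without leaving the band. Under varying loads, its expected number of switchings is controlled by the variation of a reference schedule and not by the elapsed time. Reducing the constants and including the suction pressure dynamics remain open.

\appendix

\section{Proof of Proposition~\ref{static}}\label{app_static}

We first record a maximum principle. If $z=Hw$ and $z_i=\max_jz_j$, then $bw_i=(Lz)_i\ge dz_i$, that is,
\begin{equation}\label{maxp}
w_i\ge z_i/\Theta .
\end{equation}
For the unit vector $w=e_j$, the maximum of $He_j$ is positive, so it is attained at $j$. By symmetry,
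\begin{equation}\label{diag}
0\le H_{ji}=H_{ij}\le H_{jj}.
\end{equation}

Let $\alpha$ minimize $(\ell-\alpha)^\top H(\ell-\alpha)$ over $\{0,1\}^n$, and set $z=H(\ell-\alpha)$. If $\alpha_i=0$, opening valve $i$ changes the objective by $-2z_i+H_{ii}\ge0$. Hence $z_i\le g/2\le\theta$. Likewise, $\alpha_i=1$ implies $z_i\ge-\theta$.

Suppose that $z_i=\max_jz_j>\theta$. Then $\alpha_i=1$, and \eqref{maxp} gives $\ell_i-1>\theta/\Theta$, contrary to $\ell\in U$. Suppose that $z_i=\min_jz_j<-\theta$. Then $\alpha_i=0$, and \eqref{maxp} applied to $-z$ gives $\ell_i<-\theta/\Theta$, again a contradiction. \qed

\section{Proof of Proposition~\ref{trad}}\label{app_trad}

Consider one isolated case with capacities $\bar c,\bar c'$ and load $\frac12$. By the spectral theorem, its transfer function from $\ell-\alpha$ to $x$ is $\sum_{\nu=1}^2\gamma_\nu\lambda_\nu/(s+\lambda_\nu)$, with $\lambda_\nu>0$ and $\gamma_\nu\ge0$. Its behavior at $s=0$ and $s\to\infty$ gives $\sum\gamma_\nu=\Theta$ and $\sum\gamma_\nu\lambda_\nu=b/\bar c$. Put $a_\nu=e^{-\lambda_\nu h}$.

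Close the valve for $m$ samples, open it for $m$ samples, and repeat. The periodic response $(\bar x,\bar y)$ satisfies $\bar x(t+mh)=-\bar x(t)$ and
\[
\bar x(t)=\frac12\sum_\nu\gamma_\nu\Big(1-\frac{2e^{-\lambda_\nu t}}{1+a_\nu^m}\Big),\qquad0\le t\le mh .
\]
On this interval $\bar x$ increases, at speed at most $b/\bar c<v$, from $-A_m$ to
\[
A_m:=\frac12\sum_\nu\gamma_\nu\Big(1-\frac{2a_\nu^m}{1+a_\nu^m}\Big).
\]
Since $a_\nu^m<a_\nu^{m-1}$, we have $\bar x((m-1)h)<A_{m-1}$. Moreover, $A_0=0$, $A_m\to\Theta/2$ and $0<\theta'<\Theta/2$. Choose the least $m$ with $A_m>\theta'$. Then
\[
\bar x(0)<-\theta',\qquad\bar x(kh)<\theta'\quad(0\le k<m),\qquad\bar x(mh)>\theta'.
\]
These inequalities and their mirror images are strict. Hence there is a $\zeta>0$ such that a traditional thermostat reproduces the square wave as long as its samples are within $\zeta$ of those of $\bar x$. Also $A_m<\theta'+vh=\theta$, and $\bar y$ is a weighted average of past values of $\bar x$. So $(x^*,y^*):=(\bar x(0),\bar y(0))$ lies in $(-\theta,\theta)^2$.

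Now consider the network, and let $E=X-(\bar x\one,\bar y\one)$. The coupling terms vanish on uniform states. While all valves follow the square wave, $C\dot E=-\cL E+q$, where the air and food entries of $q$ are
\[
b(\ell_i-\tfrac12)+(\bar c-c_i)\dot{\bar x}\qquad\text{and}\qquad(\bar c'-c_i')\dot{\bar y}.
\]
These entries, and those of $E(0)$, are $O(\varepsilon)$. The vector $w$ with air entries $2/d$ and food entries $2/d+1/k_f$ satisfies $\cL w=\one$. Applying \eqref{comp} to a multiple of $w$ gives $\|E(t)\|_\infty=O(\varepsilon)$, with a constant independent of $t$, $n$ and the $k_{ij}$. Choose $\varepsilon$ so that this bound is below $\zeta$. Induction over the samples completes the proof. \qed

\section{Proof of Proposition~\ref{safe}}\label{app_safe}

Suppose that $[0,s]$ is the largest initial interval on which $X$ is in the band, and that $s\in[t_k,t_{k+1})$. If valve $i$ is closed during this step, then $x_i(t_k)\le\theta'$, so $x_i(s)\le\theta'+v(s-t_k)<\theta$. By continuity, for a short time after $s$, every case with $x_i>\theta$ has its valve open.

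During that time, let $Z=X-\theta\one$ and $S=\{j:Z_j>0\}\subseteq\{1,\dots,2n\}$. For almost every $t$,
\[
\frac{\mathrm d}{\mathrm dt}\sum_{j=1}^{2n}C_{jj}(Z_j)_+=-(\cL\one_S)^\top Z+\sum_{i\in S,\ i\le n}\big(b(\ell_i-1)-d\theta\big).
\]
The vector $\cL\one_S$ is nonnegative on $S$ and nonpositive off $S$, so the first term is nonpositive. The second is nonpositive by admissibility. The sum on the left vanishes at $s$, so it remains zero, and $X\le\theta\one$ for a short time after $s$. The symmetric argument gives $X\ge-\theta\one$. This contradicts the choice of $s$. \qed

\section{Proof of Theorem~\ref{main}}\label{app_main}

Set $\beta:=\mu/(8W)\le\frac18$ and $Q:=(\Theta+W)^2/\Theta$. We prove that every weight vector $\omega\in[0,\infty)^n$ with
\begin{equation}\label{slow}
\sum_jk_{ij}|\omega_j-\omega_i|\le\beta d\,\omega_i\qquad\text{for all }i
\end{equation}
satisfies
\begin{equation}\label{weighted}
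\sum_i\omega_i^2\,\E N_i(T)\le\Gamma\sum_i\omega_i^2\big(1+\TV_T(u_i)\big).
\end{equation}
The choice $\omega=\one$ gives \eqref{global}. For a fixed valve $i_0$, the choice $\omega_j=(1+\beta d/\kappa)^{-\dist(i_0,j)}$ satisfies \eqref{slow} and gives \eqref{local}.

Write $\Omega=(\omega,\omega)\in\mathbb R^{2n}$, $D=\operatorname{diag}(\omega)$ and $\hat D=\operatorname{diag}(\Omega)$. The indices $1,\dots,n$ of a vector in $\mathbb R^{2n}$ refer to air temperatures. Since $\mu>0$ implies $4vh<W$, Proposition~\ref{safe} applies, and $|\dot x_i|\le v$ at all times.

\paragraph{Step 1: continuous-time memory.}
Give each thermostat an independent Poisson clock of rate $\rho$, and replace the last line of Algorithm~\ref{alg} by the update $\sigma_i\leftarrow\alpha_i$ at each ring. The action is constant during a step, and the clock rings during that step with probability $p$. So the law of the valve actions is unchanged.

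Let $f(t):=\alpha(t)-\sigma(t)\in\{-1,0,1\}^n$, and let $O_i$ be the number of overrides of valve $i$ before $T$. In an override step, $|f_i|=1$ until the first ring or the end of the step. This duration has conditional mean $p/\rho$. In other steps $f_i=0$. Hence $\rho\,\E\int_0^T|f_i|\,\mathrm dt=p\,\E O_i$. If neither of two consecutive steps is an override, the same action is applied in both. Therefore $N_i(T)\le2O_i$, and
\begin{equation}\label{count}
\E N_i(T)\le\frac{2\rho}{p}\,\E\int_0^T|f_i|\,\mathrm dt .
\end{equation}

Let $\tilde X=(\tilde x,\tilde y):=X-X^\circ$. Then
\[
C\dot{\tilde X}=-\cL\tilde X+B(u-\alpha),\qquad\|\tilde X\|_\infty\le W.
\]
If $f_i(t)\ne0$ and $t\in[t_k,t_{k+1})$, then step $k$ is an override, so $f_i(t)x_i(t_k)>\theta-vh$. It follows that, at all times,
\begin{equation}\label{sign}
f_i\tilde x_i\ge|f_i|\,(\theta-2vh-W^\circ/2).
\end{equation}

\paragraph{Step 2: the weighted system.}
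Define $Y$ by
\[
C\dot Y=-\cL Y+BD(u-\alpha),\qquad Y(0)=\hat D\tilde X(0).
\]
For $\omega=\one$ this is simply $\tilde X$. In general, $E:=Y-\hat D\tilde X$ satisfies $E(0)=0$ and $C\dot E=-\cL E+q$ with $q=(\hat D\cL-\cL\hat D)\tilde X$. The food entries of $q$ vanish. Its air entries satisfy
\[
|q_i|=\Big|\sum_jk_{ij}(\omega_j-\omega_i)\tilde x_j\Big|\le\beta dW\omega_i .
\]
By \eqref{slow},
\begin{equation}\label{super}
\cL\Omega=(L\omega,0),\qquad L\omega\ge(1-\beta)d\,\omega .
\end{equation}
Thus $|q|\le\cL(2\beta W\Omega)$, and \eqref{comp} gives
\begin{equation}\label{Y}
|Y-\hat D\tilde X|\le2\beta W\Omega=\tfrac\mu4\,\Omega,\qquad|Y|\le\tfrac54W\Omega .
\end{equation}

\paragraph{Step 3: a resolvent.}
The solution $w=(w^x,w^y)$ of $\cL w=C\Omega$ satisfies
\[
(Lw^x)_i=(c_i+c_i')\omega_i,\qquad w^y_i=w^x_i+c_i'\omega_i/k_f .
\]
By \eqref{super}, \eqref{const} and the nonnegativity of $L^{-1}$ and $\cL^{-1}$,
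\begin{equation}\label{inv}
\cL^{-1}C\Omega\le\frac{\tau}{1-\beta}\,\Omega,\qquad\cL^{-1}B\omega\le\frac{\Theta}{1-\beta}\,\Omega .
\end{equation}
The same computation with $L\one=d\one$ gives $\cL^{-1}C\one\le\tau\one$. So the spectral radius of $\cL^{-1}C$ is at most $\tau$, which means $C\preceq\tau\cL$. Consequently,
\[
R:=(\cL-\rho C)^{-1}=\sum_{m\ge0}(\rho\cL^{-1}C)^m\cL^{-1}
\]
is symmetric, positive definite and entrywise nonnegative, and $R\preceq\cL^{-1}/(1-\rho\tau)$. The air block of $\cL^{-1}$ is $L^{-1}$. Hence
\begin{equation}\label{Rii}
bR_{ii}\le\frac g{1-\rho\tau},\qquad i=1,\dots,n .
\end{equation}
Since $1-\beta-\rho\tau\ge\frac38$, the series and \eqref{inv} also give
\begin{equation}\label{Rb}
RB\omega\le\tfrac83\Theta\,\Omega,\qquad\rho RC\Omega\le\tfrac43\,\Omega .
\end{equation}

\paragraph{Step 4: the storage function.}
Define
\[
P:=BD(u-\sigma)-\rho CY,\qquad V(Y,\sigma,u):=\frac1{2b}\big(P^\top RP+\rho\,Y^\top CY\big)\ge0 .
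\]
This function does not depend on $\alpha$, so it does not jump when valves switch. We compute its drift with $u$ held fixed. Put $r:=P-R^{-1}Y$ and $F:=BDf$. Then $C\dot Y=r-F$. Between rings $\dot P=-\rho(r-F)$, and so
\[
b\dot V=-\rho(RP-Y)^\top(r-F)=-\rho\,r^\top Rr+\rho\,F^\top(RP-Y).
\]
A ring of clock $i$ changes $P$ by $-b\omega_if_ie_i$. It therefore changes $V$ by
\[
\Delta_iV=-\omega_if_i(RP)_i+\tfrac12\omega_i^2|f_i|\,bR_{ii}.
\]
In the sum of the two contributions, the terms containing $RP$ cancel:
\begin{equation}\label{identity}
\dot V+\rho\sum_{i=1}^n\Delta_iV=-\frac\rho b\,r^\top Rr-\rho\sum_{i=1}^n\Big(\omega_if_iY_i-\tfrac12\omega_i^2|f_i|\,bR_{ii}\Big).
\end{equation}
By \eqref{sign}, \eqref{Y} and \eqref{Rii}, the $i$th summand on the right is at least
\[
\omega_i^2|f_i|\Big(\theta-2vh-\frac{W^\circ}2-\frac\mu4-\frac g{2(1-\rho\tau)}\Big)=\frac\mu4\,\omega_i^2|f_i| .
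\]
Therefore
\begin{equation}\label{drift}
\dot V+\rho\sum_i\Delta_iV\le-\frac{\rho\mu}4\sum_i\omega_i^2|f_i| .
\end{equation}

\paragraph{Step 5: changes of the reference and the initial value.}
For all $u\in U$ and $\sigma\in\{0,1\}^n$, we have $|u_i-\sigma_i|\le1+\theta/\Theta$. By \eqref{Y} and \eqref{Rb},
\[
|RP|\le\Big(\tfrac83(\Theta+\theta)+\tfrac53W\Big)\Omega\le3(\Theta+W)\,\Omega .
\]
Hence $|\partial V/\partial u_i|=\omega_i|(RP)_i|\le3Q\omega_i^2$ throughout the convex set $U$. The motion of $u$ on $[0,T]$, jumps included, thus increases $V$ by at most $3Q\sum_i\omega_i^2\TV_T(u_i)$.

At time $0$ we have $|Y|\le W\Omega$. Also $\rho(c_i+c_i')/b\le\rho\tau/\Theta\le1/(2\Theta)$. These give $\Omega^\top|P|/b\le(1+W/\Theta)\sum_i\omega_i^2$, and so
\[
V|_{t=0}\le\Big(\frac32Q+\frac{W^2}{4\Theta}\Big)\sum_i\omega_i^2\le3Q\sum_i\omega_i^2 .
\]

\paragraph{Step 6: conclusion.}
Almost surely, no ring coincides with another ring, a sampling instant or a jump of $u$. The change of $V$ on $[0,T]$ is then the sum of three parts: the integral of $\dot V$, the jumps at the rings, and the contribution of $u$. The jump at a ring of clock $i$ is a bounded function of the state just before the ring. So the expected sum of these jumps is $\rho\,\E\int_0^T\Delta_iV\,\mathrm dt$. Using \eqref{drift}, Step~5 and $V\ge0$, we obtain
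\[
\frac{\rho\mu}4\sum_i\omega_i^2\,\E\int_0^T|f_i|\,\mathrm dt\le3Q\sum_i\omega_i^2\big(1+\TV_T(u_i)\big).
\]
Together with \eqref{count}, this is \eqref{weighted} with $\Gamma=24Q/(p\mu)$. \qed

\section{Proof of Theorem~\ref{lower}}\label{app_lower}

(a) Choose $i$ with $H_{ii}=g$, and choose $s$ with $(W-W^\circ)/g<s<1$. Define
\[
\ell^-=se_i-\frac\theta\Theta\one,\qquad\ell^+=\ell^-+\frac{W^\circ}\Theta\one,\qquad u=\frac{\ell^-+\ell^+}2 .
\]
All three vectors lie in $U$, and $\|\ell^\pm-u\|_\infty=W^\circ/(2\Theta)$. If $\alpha=0$, then
\[
\big(H(\ell^+-\alpha)\big)_i=sg-\theta+W^\circ>\theta .
\]
If $\alpha_j=1$ for some $j$, then \eqref{diag} gives
\[
\big(H(\ell^--\alpha)\big)_j\le sH_{ji}-\theta-H_{jj}<-\theta .
\]
So every pattern has its steady state outside the band under one of the two loads. There are finitely many patterns, the band is compact, and \eqref{sys} is exponentially stable. Hence there is a $T_0$ such that each pattern, under the corresponding load, leaves the band within time $T_0$ from every state in it.

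Let the load alternate between $\ell^-$ and $\ell^+$ in phases of length $T_0$. Every interval of length $3T_0$ contains a complete phase of each kind, so it must contain a switching. If $W^\circ=0$, the load is constant.

(b) Let the load alternate between $0$ and $\one$ in phases of length $T_0$. Each change of phase adds $n$ to its total variation. Within the band, $\one^\top CX$ varies by at most $nd\tau W$. By \eqref{balance}, the average of $\sum_i\alpha_i$ over a phase differs from $\sum_i\ell_i$ by at most
\[
\frac n\Theta\Big(\theta+\frac{\tau W}{T_0}\Big).
\]
For large $T_0$, the average over any phase with load $\one$ therefore exceeds the average over any phase with load $0$ by at least $\frac n2(1-W/\Theta)$.

In each phase with load $\one$, choose a time at which $\sum_i\alpha_i$ is at least its average. In each phase with load $0$, choose a time at which it is at most its average. At least $\frac n2(1-W/\Theta)$ switchings occur between consecutive chosen times, and the claim follows. \qed

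\end{document}
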